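\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Hidden Convexity with a Non-Euclidean Norm]{Lower Bounds on the Loss of Hidden Convexity for Non-Euclidean Norms and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tuan and Huy proved that three quadratic forms have a convex upper image if one of them is convex. We measure what is lost when the convex form is replaced by the square of a norm on $\R^n$. The worst loss is exactly the squared rotation constant of the norm, so convexity for all pairs of quadratic forms holds only for Euclidean norms. We then allow $m$ quadratic forms and solutions made of $r$ vectors. For $2\sqrt m\le r\le m$, the worst loss over all norms and dimensions lies between $m/r$ and $126\,m/r$. The upper bound is a Barvinok--Pataki theorem for arbitrary norms in which every quadratic constraint is kept exactly. In the same range, the worst loss over the spaces $\ell_p^n$ has order $(m/r)^{2/p-1}$ for $1\le p\le2$ and order $\min\{p,m/r\}$ for $p\ge2$. Whenever the loss is finite, it is the best constant in an estimate for the value function and in an approximate S-lemma under Slater's condition.
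\end{abstract}

\keywords{Hidden convexity, Upper image, Rank reduction, Normed spaces, S-lemma}
\subjclass[2020]{90C20, 90C26, 46B20, 15A63}
\maketitle

\section{Introduction}

Many nonconvex quadratic problems behave like convex ones because a suitable image of their data is convex. For functions $g_1,\ldots,g_q$ on $\R^n$, the relevant set is the upper image
$$
{\rm U}(g_1,\ldots,g_q):=\{(g_1(x),\ldots,g_q(x)):x\in\R^n\}+\R^q_+ .
$$
When this set is convex, separation leads to Lagrangian duality and to the S-lemma.

For two quadratic forms, convexity follows from Dines \cite{Dines}. For three forms with a positive definite combination and $n\ge3$, it follows from Polyak \cite{Polyak}. Tuan and Huy \cite{TH} recently characterized all triples of quadratic forms with a convex upper image. In particular, ${\rm U}(f_1,f_2,f_3)$ is convex for arbitrary forms $f_1,f_2$ as soon as the form $f_3$ is convex \cite[Corollary~1]{TH}. Their examples show that neither the convexity of $f_3$ nor homogeneity can simply be dropped.

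We examine the remaining hypothesis, namely that the convex component is quadratic. An even convex function that is homogeneous of degree two is the square of a seminorm, so we replace $f_3$ by $\|\cdot\|^2$, where $E=(\R^n,\|\cdot\|)$ is a normed space. We also allow $m$ quadratic forms $F=(f_1,\ldots,f_m)$ and $r$ vectors. Let $\kappa_E(m,r)$ be the least constant $\kappa$ such that, for every $F$ and every finite family $x^1,\ldots,x^N\in E$, there are $z^1,\ldots,z^r\in E$ with
\begin{equation}\label{eq_def}
\sum_{j=1}^rF(z^j)\le\sum_{i=1}^NF(x^i),
\qquad
\sum_{j=1}^r\|z^j\|^2\le\kappa\sum_{i=1}^N\|x^i\|^2 .
\end{equation}
If there is no such constant, put $\kappa_E(m,r)=\infty$. Thus $\kappa_E(2,1)$ is the factor by which the last coordinate must be stretched, in the worst case, to move the convex hull of ${\rm U}(f_1,f_2,\|\cdot\|^2)$ into the set itself. For a Euclidean norm, the rank-one reduction in \cite[Lemma~1]{TH} gives $\kappa_E(2,1)=1$.

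Sums of squared norms are used as regularizers in sparse and structured matrix factorization \cite{BMP,HV}, and two exact reductions are classical. For a Euclidean norm, the rank bound of Barvinok \cite{Barvinok} and Pataki \cite{Pataki} gives $\kappa_E(m,r)=1$ whenever $m<\binom{r+2}2$, so about $\sqrt{2m}$ vectors suffice. For an arbitrary norm, Carath\'eodory's theorem gives $\kappa_E(m,r)=1$ for $r\ge m$; compare the representer theorems in \cite{Boyer}. Combining the two yields $\kappa_E(m,r)\le m$ for $m<\binom{r+2}2$. The approximate rank reduction in \cite{SYZ} allows errors in the constraints, and the relaxation bounds in \cite{HLNZ} concern quadratic objectives with few indefinite forms. We know of no earlier sharp estimate of $\kappa_E(m,r)$ for non-Euclidean norms and $r<m$ in the range where it is finite.

Our first result is the exact formula
\begin{equation}\label{eq_Gamma}
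\kappa_E(2,1)=\Gamma(E)^2:=\max_{\theta\in\R,\ (u,v)\ne0}
\frac{\|u\cos\theta+v\sin\theta\|^2+\|v\cos\theta-u\sin\theta\|^2}{\|u\|^2+\|v\|^2}.
\end{equation}
The rotation constant $\Gamma(E)$ is a relative of the von Neumann--Jordan constant and is studied by Li, Zhao and Li \cite{LZL}. The formula shows that \cite[Corollary~1]{TH} extends to no non-Euclidean norm. It also shows that the loss never exceeds $2$.

Our main result determines the order of the loss between the two classical ranks:
$$
\frac mr\le\sup_E\kappa_E(m,r)\le126\,\frac mr
\qquad\text{for }2\sqrt m\le r\le m .
$$
In particular, with $\lceil2\sqrt m\,\rceil$ vectors the worst loss has order $\sqrt m$. In the same range we find the order of $\sup_n\kappa_{\ell_p^n}(m,r)$ for every $p$, up to absolute constants.

The lower bounds come from explicit systems. The harder step is to show that no system is worse, and this is done in Lemma~\ref{lem_key}. Its proof merges the vectors at random with random signs, as in the sketch of Charikar, Chen and Farach-Colton \cite{CCF}. Each merge is projected so that it preserves the constraints, an idea borrowed from random walks in discrepancy theory \cite{LM,BDGL}. The new point is an estimate showing that, for quadratic constraints, all these corrections together cost no more, in order of magnitude, than the merging does in the worst case.

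Section~2 collects notation and auxiliary facts. Section~3 contains the bounds and two examples. In Section~4 we apply them to the value function and the S-lemma, and the last section records what remains open.

\section{Preliminaries}

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of vectors, and the Frobenius norm and inner product of matrices. We write $e_i$ for the unit coordinate vectors and $\mathbb S^N$ for the real symmetric $N\times N$ matrices. Inequalities between vectors are componentwise, and $m,r,n\ge1$.

A family $\bx=(x^1,\ldots,x^N)$ in $E$ is regarded as an $n\times N$ matrix, and
$$
\|\bx\|^2:=\sum_i\|x^i\|^2,\qquad F(\bx):=\sum_iF(x^i).
$$
If $f_a(x)=x^\top A_ax$ and $B_a:=\bx^\top A_a\bx$, then $f_a(\bx W)=\langle B_a,WW^\top\rangle$ for $W\in\R^{N\times r}$. Hence $F(\bx W)=F(\bx)$ whenever
\begin{equation}\label{eq_exact}
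\langle B_a,WW^\top\rangle=\tr B_a,\qquad a=1,\ldots,m.
\end{equation}

By compactness, the infimum of the constants in \eqref{eq_def} is attained when it is finite. It is at least $1$: take $N=1$ and $f_1=-\phi^2$, where $\phi$ is a norming functional of $x^1\ne0$.

For upper bounds we may assume that $N\le m$. Indeed, the linear program
$$
\min\Big\{\sum_it_i\|x^i\|^2:\ t\ge0,\ \sum_it_iF(x^i)=F(\bx)\Big\}
$$
has a solution with at most $m$ nonzero entries, and we may replace $x^i$ by $\sqrt{t_i}\,x^i$.

For lower bounds we may pass to a subspace:
\begin{equation}\label{eq_sub}
\kappa_{E'}(m,r)\le\kappa_E(m,r)\qquad\text{for every subspace }E'\subset E.
\end{equation}
To see this, let $F$ and $\bx$ be given on $E'$. Extend the forms to $E$, and choose a positive semidefinite form $h$ with kernel $E'$. Apply \eqref{eq_def} to the forms $f_a+\nu h$ for $\nu=1,2,\ldots$. The resulting families $\bz_\nu$ are bounded, and so is $\nu h(\bz_\nu)$. Every limit point therefore lies in $E'$ and satisfies \eqref{eq_def}.

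We use interpolation in the following form. Let $W$ be a random real $N\times r$ matrix with finitely many values. Suppose that $\Ex WW^\top\preceq I$, and that $\Ex\|\bx W\|\le K\|\bx\|$ for all $\bx$ in all finite-dimensional normed spaces. Then
\begin{equation}\label{eq_interp}
\Ex\|\bx W\|\le K^{|1-2/p|}\|\bx\|\qquad\text{in }\ell_p^n,\quad1\le p\le\infty .
\end{equation}
Indeed, over the complex field the map $\bx\mapsto\bx W$ from $\ell_2^N(\ell_p^n)$ to $L_1(\ell_2^r(\ell_p^n))$ has norm at most $1$ for $p=2$, and at most $K$ for $p=1,\infty$. The Riesz--Thorin theorem for mixed norms \cite{BP} gives \eqref{eq_interp}.

Finally, recall the Barvinok--Pataki bound \cite{Barvinok,Pataki}. If a set of positive semidefinite matrices is defined by $q$ affine equations, then the rank $\rho$ of each of its extreme points satisfies $\binom{\rho+1}2\le q$. We need the following consequence.

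\begin{lemma}\label{lem_BP}
Let $k\ge0$ be an integer with
\begin{equation}\label{eq_k}
m+\binom{k+1}2<\binom{r+2}2 .
\end{equation}
Let $B_1,\ldots,B_m\in\mathbb S^N$, $V\in\R^{N\times k}$ and $X\succeq VV^\top$. Then there is a random matrix $W\in\R^{N\times r}$ with finitely many values such that $\langle B_a,WW^\top\rangle=\langle B_a,X\rangle$ always holds for all $a$, and
$$
\Ex WW^\top\preceq X,\qquad \Ex W_{ij}=V_{ij}\quad(i\le N,\ j\le k).
$$
\end{lemma}

\begin{proof}
Consider the set of matrices
$$
\begin{pmatrix}I_k&V'^\top\\V'&X'\end{pmatrix}\succeq0
\qquad\text{with}\qquad\langle B_a,X'\rangle=\langle B_a,X\rangle\quad(a=1,\ldots,m).
$$
It is closed and convex and contains no line. By \cite[Theorem~18.5]{Rock}, its element with $(V',X')=(V,X)$ is a finite convex combination of extreme points plus a recession direction. That direction is positive semidefinite with zero upper left block, so its off-diagonal blocks vanish too.

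Choose one of these extreme points at random according to its weight. Then $\Ex V'=V$ and $\Ex X'\preceq X$. By \eqref{eq_k}, the chosen matrix has rank at most $r$. Its Schur complement can therefore be written as $X'-V'V'^\top=LL^\top$ with $L\in\R^{N\times(r-k)}$. Take $W=[V',L]$.
\end{proof}

\section{Loss of Convexity of the Upper Image}

We begin with the lemma on which the main upper bound rests. The random matrix it provides does not depend on the norm.

\begin{lemma}\label{lem_key}
Let $B_1,\ldots,B_m\in\mathbb S^N$, and let $k\ge1$ satisfy \eqref{eq_k}. There is a random matrix $W\in\R^{N\times r}$ with finitely many values, all satisfying \eqref{eq_exact}, such that $\Ex WW^\top\preceq I$ and
\begin{equation}\label{eq_key}
\Ex\|\bx W\|\le\Big(\sqrt{1+N/k}+8\sqrt{m/k}\Big)\|\bx\|
\end{equation}
for every family $\bx$ of $N$ vectors in every finite-dimensional normed space.
\end{lemma}

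\begin{proof}
Put $s:=m/k$. Choose independently a uniformly random ordering $i_N,\ldots,i_1$ of $\{1,\ldots,N\}$, uniform labels $j_N,\ldots,j_1\in\{1,\ldots,k\}$, and uniform signs $\sigma_N,\ldots,\sigma_1$. Time $t$ runs down from $N$ to $0$. Let $\Pi_t$ be the coordinate projection onto the indices $i_1,\ldots,i_t$, which are those not yet used at time $t$.

\medskip
\emph{Step 1: the construction.} We define $V_t\in\R^{N\times k}$, $T_t\in\R^{N\times N}$ and $J_t\in\mathbb S^N$, starting from $V_N=0$, $T_N=I$ and $J_N=0$. At time $t\ge1$, abbreviate $i=i_t$, $j=j_t$, $V=V_t$ and $T=T_t$. Let $P$ be the orthogonal projection of $\R^{N\times k}$ onto the span of the $m$ matrices $T^\top B_aV$. Set
$$
C:=P(e_ie_j^\top),\qquad D=D_t:=e_ie_j^\top-C,\qquad M:=I-DD^\top .
$$
Then $|C|^2=C_{ij}$ and $|D|\le1$, so $0\preceq M\preceq I$. Define
$$
V_{t-1}:=V+\sigma_tTD,\qquad T_{t-1}:=TM\Pi_{t-1},\qquad
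J_{t-1}:=J_t+T(M-M\Pi_{t-1}M)T^\top .
$$
Note that $M-M\Pi_{t-1}M\succeq M-M^2\succeq0$. By induction, $J_t\succeq0$, the matrix $T_t$ is a Euclidean contraction, and $T_t=T_t\Pi_t$.

Put $X_t:=V_tV_t^\top+T_tT_t^\top+J_t$. Then $X_N=I$ and
\begin{equation}\label{eq_mart}
X_{t-1}=X_t+\sigma_t\big(TDV^\top+VD^\top T^\top\big).
\end{equation}
Since $\langle B_a,TDV^\top\rangle=\langle T^\top B_aV,D\rangle=0$, we obtain
\begin{equation}\label{eq_X0}
\langle B_a,X_0\rangle=\tr B_a\quad(a=1,\ldots,m),\qquad X_0\succeq V_0V_0^\top .
\end{equation}

\emph{Step 2: $T_t$ stays close to the identity on the unused indices.} Let
$$
G:=\Pi_t-\Pi_tT,\qquad\delta_t:=\tr G=t-\tr T,\qquad d_t:=\Ex\delta_t .
$$
The contraction $\Pi_tT$ has rank at most $t$, so
$$
|G|^2=t-2\tr T+|\Pi_tT|^2\le2\delta_t .
$$
Given the choices made before time $t$, the objects $\Pi_t$, $G$ and $P$ are fixed, and $(i,j)$ is uniform on a set of $tk$ pairs. As $P$ has trace at most $m$, it follows that
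\begin{equation}\label{eq_avg}
\Ex|C|^2\le\frac st,\qquad\Ex G_{ii}=\frac{d_t}t,\qquad
\Ex|Ge_i|^2\le\frac{2d_t}t,\qquad\Ex|G^\top e_i|^2\le\frac{2d_t}t .
\end{equation}
The definition of $T_{t-1}$ gives
$$
\tr T_{t-1}=\tr T-T_{ii}-\langle\Pi_{t-1}TD,\Pi_{t-1}D\rangle .
$$
Because $\Pi_{t-1}e_i=0$, we have
$$
\Pi_{t-1}D=-\Pi_{t-1}C,\qquad \Pi_{t-1}TD=-\Pi_{t-1}\big(Ge_ie_j^\top+TC\big).
$$
Together with $1-T_{ii}=G_{ii}$, this yields
$$
\delta_{t-1}\le\delta_t-G_{ii}+|C|\,|Ge_i|+|C|^2 .
$$
By \eqref{eq_avg} and the Cauchy--Schwarz inequality,
$$
d_{t-1}\le\Big(1-\frac1t\Big)d_t+\frac{\sqrt{2sd_t}+s}t .
$$
Since $d_N=0$ and $\sqrt8+1<4$, induction gives $d_t\le4s$ for all $t$.

Row $i$ of $T$ equals $e_i^\top-e_i^\top G$. Hence
$$
1-(TD)_{ij}=G_{ii}+C_{ij}-(GC)_{ij}\le G_{ii}+|C|^2+|C|\,|G^\top e_i| .
$$
Using \eqref{eq_avg} once more, we get
\begin{equation}\label{eq_corr}
\Ex(T_tD_t)_{i_tj_t}\ge1-\frac{(4+1+\sqrt8)s}t\ge1-\frac{8s}t .
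\end{equation}

\emph{Step 3: comparison with plain merging.} Condition on the whole ordering and on all the labels. Then $V_t$, $T_t$ and $D_t$ depend only on the signs $\sigma_{t'}$ with $t'>t$. By \eqref{eq_mart}, the conditional mean of $X_0$ is $I$. Moreover, $V_0=\sum_{t'}\sigma_{t'}T_{t'}D_{t'}$. For $t'\ne t$, the product $\sigma_t\sigma_{t'}T_{t'}D_{t'}$ has conditional mean zero, as one sees by averaging over $\sigma_{\min\{t,t'\}}$. With \eqref{eq_corr}, this gives
\begin{equation}\label{eq_two}
\Ex(X_0)_{i_ti_t}=1,\qquad\Ex\big[\sigma_t(V_0)_{i_tj_t}\big]\ge1-\frac{8s}t .
\end{equation}

For each outcome of the construction, draw $W$ by applying Lemma~\ref{lem_BP} to $V_0$ and $X_0$. By \eqref{eq_X0}, every value of $W$ satisfies \eqref{eq_exact}. Also $\Ex WW^\top\preceq\Ex X_0=I$.

Let $W^*\in\R^{N\times r}$ be the matrix whose row $i_t$ is $\sigma_te_{j_t}^\top$ for each $t$. Let $\eta_t$ be the Euclidean length of row $i_t$ of $W-W^*$. Lemma~\ref{lem_BP} and \eqref{eq_two} imply
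$$
\Ex\eta_t^2=\Ex(WW^\top)_{i_ti_t}+1-2\,\Ex\big[\sigma_tW_{i_tj_t}\big]\le\frac{16s}t .
$$
Splitting $W-W^*$ into its rows gives $\|\bx(W-W^*)\|\le\sum_t\|x^{i_t}\|\eta_t$. Since $\Ex\|x^{i_t}\|^2=\|\bx\|^2/N$, the Cauchy--Schwarz inequality yields
$$
\Ex\|\bx(W-W^*)\|\le\frac{\|\bx\|}{\sqrt N}\sum_{t=1}^N4\sqrt{\frac st}\le8\sqrt s\,\|\bx\| .
$$
Two distinct indices receive the same label with probability $1/k$, so
$$
\Ex\|\bx W^*\|^2\le\sum_i\|x^i\|^2+\frac1k\sum_{i\ne i'}\|x^i\|\,\|x^{i'}\|\le\Big(1+\frac Nk\Big)\|\bx\|^2 .
$$
The last two estimates prove \eqref{eq_key}.
\end{proof}

Before using the lemma, we treat the setting of \cite{TH}, where the loss can be computed for each norm.

\begin{theorem}\label{thm_two}
For every finite-dimensional normed space $E$, one has $\kappa_E(2,1)=\Gamma(E)^2$, where $\Gamma(E)$ is defined in \eqref{eq_Gamma}.
\end{theorem}

\begin{proof}
Write $u_\theta:=u\cos\theta+v\sin\theta$ and $v_\theta:=v\cos\theta-u\sin\theta$. Every quadratic form $f$ satisfies $f(u_\theta)+f(v_\theta)=f(u)+f(v)$.

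For the lower bound, fix $u,v,\theta$ and put $c^2:=\|u_\theta\|^2+\|v_\theta\|^2$, with $c\ge0$. If $u$ and $v$ are linearly dependent, the quotient in \eqref{eq_Gamma} is $1$. Otherwise, by \eqref{eq_sub}, we may work in their span. Define coordinates and forms on this plane by
$$
x=\alpha\frac{u_\theta}{\|u_\theta\|}+\beta\frac{v_\theta}{\|v_\theta\|},\qquad
f_1(x)=-(\alpha+\beta)^2,\qquad f_2(x)=-(\alpha-\beta)^2 .
$$
Then $F(u)+F(v)=(-c^2,-c^2)$. If $F(x)\le F(u)+F(v)$, then
$$
\|x\|\ge\big||\alpha|-|\beta|\big|=\min\{|\alpha+\beta|,|\alpha-\beta|\}\ge c .
$$
Thus $c^2\le\kappa_E(2,1)(\|u\|^2+\|v\|^2)$, and so $\kappa_E(2,1)\ge\Gamma(E)^2$.

For the upper bound we use the rotation argument of Sturm and Zhang \cite{SZ}. By Section~2, it suffices to treat a family of two vectors $u,v$. Let $y:=F(u)+F(v)$. If $y=0$, take $z=0$. Otherwise the form $h:=y_2f_1-y_1f_2$ satisfies $h(u)=-h(v)$. Hence $h(u_\theta)=0$ for some $\theta\in[0,\pi/2]$, which means that
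$$
F(u_\theta)=\tau y,\qquad F(v_\theta)=(1-\tau)y
$$
for some $\tau\in\R$. If $\tau\ge1$, take $z=u_\theta/\sqrt\tau$. If $\tau\le0$, take $z=v_\theta/\sqrt{1-\tau}$. If $0<\tau<1$, take the shorter of these two vectors. In each case $F(z)=y$ and
$$
\|z\|^2\le\|u_\theta\|^2+\|v_\theta\|^2\le\Gamma(E)^2(\|u\|^2+\|v\|^2).
$$
Hence $\kappa_E(2,1)\le\Gamma(E)^2$.
\end{proof}

\begin{corollary}\label{cor_two}
The set ${\rm U}(f_1,f_2,\|\cdot\|^2)$ is convex for all quadratic forms $f_1,f_2$ if and only if the norm comes from an inner product. Moreover, $\kappa_E(2,1)\le2$ for every $E$, and $\kappa_{\ell_p^n}(2,1)=2^{|1-2/p|}$ for $n\ge2$.
\end{corollary}

\begin{proof}
The upper image is a cone, so it is convex exactly when it is closed under addition. This holds for all $f_1,f_2$ exactly when $\kappa_E(2,1)=1$. An inner product norm has $\Gamma(E)=1$. Conversely, if $\Gamma(E)=1$, then the rotation by $\pi/4$ and its inverse are both contractions of pairs. This is the parallelogram law, so the norm comes from an inner product \cite{JvN}.

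Each of $\|u_\theta\|^2$ and $\|v_\theta\|^2$ is at most $\|u\|^2+\|v\|^2$, whence $\Gamma(E)^2\le2$. Applying \eqref{eq_interp} to a fixed rotation gives $\Gamma(\ell_p^n)^2\le2^{|1-2/p|}$. Equality follows by rotating $(e_1,e_2)$ by $\pi/4$ when $p\le2$, and by rotating back when $p\ge2$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm_main}
Let $E$ be a finite-dimensional normed space, and let $r\le m$.
\begin{enumerate}
\item[(i)] If $m<\binom{r+2}2$, then $\kappa_E(m,r)\le m$.
\item[(ii)] If $0<\varepsilon<1$ and $2m\le(1-\varepsilon^2)r^2$, then $\kappa_E(m,r)\le89\,m/(\varepsilon r)$.
\item[(iii)] If $1\le p\le2$ and $n\ge m$, then $\kappa_{\ell_p^n}(m,r)\ge(m/r)^{2/p-1}$.
\end{enumerate}
In particular,
$$
\frac mr\le\sup_E\kappa_E(m,r)\le126\,\frac mr\qquad\text{whenever }2\sqrt m\le r\le m .
$$
\end{theorem}

\begin{proof}
In (i) and (ii) we may assume that $N\le m$.

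(i) Lemma~\ref{lem_BP} with $k=0$ and $X=I$ gives a matrix $W$ satisfying \eqref{eq_exact} and $|W|^2\le N$. Then $\|\bx W\|^2\le|W|^2\|\bx\|^2\le m\|\bx\|^2$.

(ii) Let $k:=\lceil\varepsilon r\rceil$. Then $1\le k\le r\le m$ and
$$
2m+k(k+1)<(1-\varepsilon^2)r^2+(\varepsilon r+1)(\varepsilon r+2)\le(r+1)(r+2),
$$
so \eqref{eq_k} holds. The square of the constant in \eqref{eq_key} is at most $(\sqrt2+8)^2m/k\le89\,m/(\varepsilon r)$. Take $\bz=\bx W$ for a value of $W$ at which $\|\bx W\|$ does not exceed its mean.

(iii) Take $f_i(x)=-x_i^2$ and $x^i=e_i$ for $i=1,\ldots,m$, so that $\|\bx\|^2=m$. The condition $F(\bz)\le F(\bx)$ reads
\begin{equation}\label{eq_rows}
\sum_{j=1}^r(z_i^j)^2\ge1,\qquad i=1,\ldots,m .
\end{equation}
As $p\le2$, it implies $\sum_j|z_i^j|^p\ge1$, and hence $\sum_j\|z^j\|_p^p\ge m$. H\"older's inequality gives $\|\bz\|^2\ge r(m/r)^{2/p}=(m/r)^{2/p-1}\|\bx\|^2$.

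The last assertion follows with $p=1$ and $\varepsilon=1/\sqrt2$.
\end{proof}

For $p>2$ the loss behaves differently. Let $\mathsf T(E)$ be the Gaussian type $2$ constant of $E$. It is the least number such that
$$
\Ex\Big\|\sum_ig_ix^i\Big\|^2\le\mathsf T(E)^2\|\bx\|^2
$$
for all finite families $\bx$, where the $g_i$ are independent standard Gaussian variables.

\begin{lemma}\label{lem_type}
If $r\ge2\sqrt m$, then $\kappa_E(m,r)\le18\,\mathsf T(E)^2$.
\end{lemma}

\begin{proof}
Fix $F$ and $\bx$, and put $k:=\lceil\sqrt m/4\rceil$ and $q:=\max\{Nk-m,0\}$. Let $g_1,\ldots,g_{Nk}$ be independent standard Gaussian variables with signs $\sigma_t$. Start with $U_0=0$. For $t=1,\ldots,q$, choose by a fixed rule a unit matrix $D_t\in\R^{N\times k}$ orthogonal to $D_1,\ldots,D_{t-1}$ and to all $B_aU_{t-1}$. This is possible because $t-1+m<Nk$. Set $U_t:=U_{t-1}+\sigma_tD_t$. Finally, complete $D_1,\ldots,D_q$ to an orthonormal basis by a fixed rule, and let
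$$
V:=\frac{U_q}{\sqrt k},\qquad Y:=\frac1k\sum_{t>q}D_tD_t^\top .
$$
Every orthonormal basis satisfies $\sum_tD_tD_t^\top=kI$, and the cross terms in $\langle B_a,U_qU_q^\top\rangle$ vanish by construction. Thus
$$
0\preceq Y\preceq I,\qquad\tr Y\le m/k,\qquad\langle B_a,VV^\top+Y\rangle=\tr B_a .
$$

Each $D_t$ depends only on $g_1,\ldots,g_{t-1}$. For a fixed matrix $H$, successive conditioning therefore shows that $\exp\sum_t\big(g_t\langle H,D_t\rangle-\frac12\langle H,D_t\rangle^2\big)$ has mean $1$. Since $\sum_t\langle H,D_t\rangle^2=|H|^2$, the matrix $Z:=\sum_tg_tD_t$ has independent standard Gaussian entries. Also $\Ex[Z\mid\sigma_1,\ldots,\sigma_q]=\sqrt{2/\pi}\,U_q$. By Jensen's inequality, we can fix an outcome with
$$
\|\bx V\|^2\le\frac\pi{2k}\,\Ex\|\bx Z\|^2\le\frac\pi2\,\mathsf T(E)^2\|\bx\|^2 .
$$

Next, let $Y'$ be an extreme point of least trace of the compact convex set
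$$
\{Y':\ 0\preceq Y'\preceq16I,\ \langle B_a,Y'\rangle=\langle B_a,Y\rangle\text{ for all }a\}.
$$
Then $\tr Y'\le\tr Y$, so at most $m/(16k)\le\sqrt m/4$ eigenvalues of $Y'$ equal $16$. If $\rho$ eigenvalues lie in $(0,16)$, then $\binom{\rho+1}2\le m$. Otherwise $Y'$ could be perturbed in two opposite directions on the span of the corresponding eigenvectors. Hence $d:=\operatorname{rank}Y'$ satisfies
$$
k+d<1+\big(\tfrac12+\sqrt2\big)\sqrt m<r+1 .
$$
Write $Y'=LL^\top$ with $L\in\R^{N\times d}$. Let $Q$ be a uniformly random orthogonal $d\times d$ matrix, and let $g$ be a standard Gaussian vector in $\R^d$. Each column of $Q$ is uniform on the unit sphere, so
$$
\Ex\|\bx LQ\|^2=\Ex\|\bx Lg\|^2\le16\,\mathsf T(E)^2\|\bx\|^2 .
$$
For the inequality, add to $Lg$ an independent centered Gaussian vector with covariance $16I-Y'$ and use Jensen's inequality. For a suitable $Q$, the matrix $W=[V,LQ]$, padded with zero columns, satisfies \eqref{eq_exact} and $\|\bx W\|^2\le18\,\mathsf T(E)^2\|\bx\|^2$.
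\end{proof}

\begin{theorem}\label{thm_lp}
Let $2\sqrt m\le r\le m$, and put $\kappa_p:=\sup_n\kappa_{\ell_p^n}(m,r)$. Then
\begin{align*}
(m/r)^{2/p-1}&\le\kappa_p\le(126\,m/r)^{2/p-1}&&\text{for }1\le p\le2,\\
\tfrac1{10}\min\{p,m/r\}&\le\kappa_p\le126\min\{p,m/r\}&&\text{for }2\le p\le\infty .
\end{align*}
\end{theorem}

\begin{proof}
Let $p\le2$. The lower bound is Theorem~\ref{thm_main}(iii). For the upper bound, apply \eqref{eq_interp} to the random matrix used in Theorem~\ref{thm_main}(ii), with $K^2=126\,m/r$.

Let $p\ge2$. If $p<\infty$, the Gaussian moment bound $(\Ex|g_1|^p)^{2/p}\le p$ and Minkowski's inequality give
$$
\Ex\Big\|\sum_ig_ix^i\Big\|_p^2\le p\,\Big\|\Big(\sum_i(x^i)^2\Big)^{1/2}\Big\|_p^2\le p\,\|\bx\|^2,
$$
where squares and roots of vectors are taken componentwise. The upper bound now follows from Lemma~\ref{lem_type} and Theorem~\ref{thm_main}.

For the lower bound, let $\xi_1,\ldots,\xi_m$ be independent uniform signs, and give $\R^m$ the norm $\|z\|:=\|\sum_iz_i\xi_i\|_{L_p}$. This space embeds isometrically in $\ell_p^{2^m}$, so \eqref{eq_sub} applies. We use a standard estimate for Rademacher sums; compare \cite{MS}. For $y\in[-1,1]^m$, the product $R:=\prod_i(1+y_i\xi_i)$ satisfies
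$$
\|R\|_{L_1}=1,\qquad\|R\|_{L_2}^2\le\exp(|y|^2),\qquad\Ex\Big[R\sum_iz_i\xi_i\Big]=\langle y,z\rangle .
$$
By H\"older's inequality, $\|R\|_{L_{p'}}\le\exp(|y|^2/p)$ for the conjugate exponent $p'$. Therefore
\begin{equation}\label{eq_riesz}
\|z\|\ge\mathrm e^{-1}\langle y,z\rangle\qquad\text{if }y\in[-1,1]^m\text{ and }|y|^2\le p .
\end{equation}

Take again $f_i(x)=-x_i^2$ and $x^i=e_i$, so that $\|\bx\|^2=m$. Let $\bz$ satisfy \eqref{eq_rows}, and put $q:=\min\{p,m/r\}$. Divide each row of the matrix $\bz$ by its Euclidean length, which is at least $1$. Call the resulting columns $\hat z^j$, and let $w_j:=|\hat z^j|^2$. Then
$$
\hat z^j\in[-1,1]^m,\qquad\langle\hat z^j,z^j\rangle\ge w_j,\qquad\sum_jw_j=m .
$$
If $w_j>0$, apply \eqref{eq_riesz} with $y=\min\{1,\sqrt{q/w_j}\}\,\hat z^j$. For every $j$ we obtain
$$
\mathrm e^2\|z^j\|^2\ge\min\{w_j^2,qw_j\}\ge qw_j-q^2/4 .
$$
Summing over $j$ and using $rq\le m$ gives $\|\bz\|^2\ge\frac34\mathrm e^{-2}qm\ge\frac q{10}\|\bx\|^2$.
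\end{proof}

Two examples complete the picture. The first concerns quadratic forms only. It shows exactly what becomes of \cite[Corollary~1]{TH} when several convex forms are bounded at once.

\begin{example}
Let $F=(f_1,f_2)$ be arbitrary, and let $h_1,\ldots,h_q$ be convex quadratic forms. Suppose that $h_l(u)\le1$ and $h_l(v)\le1$ for all $l$, and let $\tau\in[0,1]$. The proof of the upper bound in Theorem~\ref{thm_two} also applies to the seminorm $(\max_lh_l)^{1/2}$. For the family $(\sqrt\tau\,u,\sqrt{1-\tau}\,v)$, it gives $z$ with
$$
F(z)=\tau F(u)+(1-\tau)F(v),\qquad h_l(z)\le2\quad(l=1,\ldots,q).
$$
The constant $2$ is already needed for $q=2$. On $\R^2$ take $f_i=-x_i^2$, $h_{1,2}=(x_1\pm x_2)^2$, $u=e_1$, $v=e_2$ and $\tau=\frac12$. Then $F(z)\le(-\frac12,-\frac12)$ forces $\max_lh_l(z)=(|z_1|+|z_2|)^2\ge2$.
\end{example}

The second is the familiar obstruction below the Barvinok--Pataki rank, written with inequalities.

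\begin{example}
Let $m\ge m_0:=\binom{r+2}2$ and $\dim E\ge r+1$. Then $\kappa_E(m,r)=\infty$. By \eqref{eq_sub}, and after adding zero forms, we may assume that $\dim E=r+1$ and $m=m_0$. Choose a basis $H_1,\ldots,H_m$ of $\mathbb S^{r+1}$ consisting of positive semidefinite matrices. Let $-A_1,\ldots,-A_m$ be the dual basis. If $\langle A_a,\bz\bz^\top\rangle\le\langle A_a,I\rangle$ for all $a$, then $\bz\bz^\top-I$ is a nonnegative combination of the $H_a$. So $\bz$ has rank $r+1$ and cannot consist of $r$ vectors.
\end{example}

\section{Applications}

We now identify the best possible versions of \cite[Proposition~4 and Theorem~5]{TH} when the objective is a squared norm. Throughout this section $m<\binom{r+2}2$, so that $\kappa:=\kappa_E(m,r)$ is finite. For $y\in\R^m$, let
$$
\psi(y):=\inf\{\|\bz\|^2:\ \bz\in E^r,\ F(\bz)\le y\},
$$
with $\inf\emptyset=+\infty$, and let $\co\psi$ be the largest convex minorant of $\psi$.

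\begin{proposition}\label{prop_value}
One has $\co\psi\le\psi\le\kappa\co\psi$. No smaller constant than $\kappa$ is valid for all $F$.
\end{proposition}

\begin{proof}
Define $\psi_\infty$ like $\psi$, but with families of any finite length. Scaling and concatenating families shows that $\psi_\infty$ is convex, so $\psi_\infty\le\co\psi$. Conversely, let $y=F(\bx)+w$ with $w\ge0$. Then $y$ is the average of the $N$ points $F(\sqrt N\,x^i)+w$. Hence
$$
\co\psi(y)\le\frac1N\sum_i\psi\big(F(\sqrt N\,x^i)+w\big)\le\|\bx\|^2 .
$$
Thus $\co\psi=\psi_\infty$. The infimum defining $\psi$ is attained when it is finite, so both claims follow from \eqref{eq_def}.
\end{proof}

\begin{theorem}\label{thm_S}
Let $y\in\R^m$ and $c\in\R$. Assume Slater's condition, that $F(\bz^0)<y$ for some $\bz^0\in E^r$. Suppose that
$$
\bz\in E^r,\ F(\bz)\le y\quad\Longrightarrow\quad\|\bz\|^2\ge c .
$$
Then there is $\lambda\in\R^m_+$ such that
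\begin{equation}\label{eq_cert}
\|x\|^2+\langle\lambda,F(x)-y\rangle\ge c/\kappa\qquad\text{for all }x\in E .
\end{equation}
No smaller positive constant than $\kappa$ is valid for all such $F$, $y$ and $c$.
\end{theorem}

\begin{proof}
The function $\co\psi=\psi_\infty$ is convex, nonnegative and nonincreasing, and it is finite near $y$. It therefore has a subgradient $-\lambda$ at $y$ with $\lambda\ge0$. Proposition~\ref{prop_value} gives $\co\psi(y)\ge c/\kappa$, so
$$
\|x\|^2\ge\co\psi(F(x))\ge c/\kappa-\langle\lambda,F(x)-y\rangle .
$$

Now suppose that the statement holds with a constant $\kappa'>0$. Fix $F$, a family $\bx$ and $\varepsilon>0$. Put $y:=F(\bx)+\varepsilon(1,\ldots,1)$ and $c:=\psi(y)$. Slater's condition holds because $\kappa$ is finite. By homogeneity, \eqref{eq_cert} with $\kappa'$ implies that $\|x\|^2+\langle\lambda,F(x)\rangle\ge0$ for all $x$, and that $-\langle\lambda,y\rangle\ge c/\kappa'$. Hence
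$$
\|\bx\|^2\ge-\langle\lambda,F(\bx)\rangle\ge-\langle\lambda,y\rangle\ge\psi(y)/\kappa' .
$$
Let $\varepsilon\to0$ and take a limit point of the minimizers defining $\psi(y)$. This gives \eqref{eq_def} with the constant $\kappa'$, so $\kappa'\ge\kappa$.
\end{proof}

For instance, consider minimizing $\|x\|_p^2$ on $\R^n$, $n\ge2$, under two strictly feasible constraints $f_1(x)\le y_1$ and $f_2(x)\le y_2$. By Corollary~\ref{cor_two} and Theorem~\ref{thm_S}, the supremum of the ratio of the optimal value to the Lagrangian dual value, over problems with positive optimal value, is exactly $2^{|1-2/p|}$.

\section{Concluding remarks}

The hidden convexity in \cite[Corollary~1]{TH} depends on the parallelogram law. Convexity of the third component alone gives it only up to the factor $\Gamma(E)^2\le2$. With $m$ forms and $2\sqrt m\le r\le m$ vectors, the worst factor has order $m/r$. All our upper bounds keep the values of the quadratic forms exactly, while the lower bounds hold already for inequalities.

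Two questions are not settled here. First, when $m<\binom{r+2}2$ but $r/\sqrt{2m}\to1$, our upper and lower bounds no longer have the same order. We do not know whether $O(m/r)$ persists in this window. Second, apart from the case $(m,r)=(2,1)$, we have no formula for $\kappa_E(m,r)$ for an individual norm, and we have not tried to optimize the constant $126$.

\begin{thebibliography}{99}

\bibitem{BMP} F. Bach, J. Mairal, J. Ponce, Convex sparse matrix factorizations, arXiv:0812.1869 (2008).

\bibitem{BDGL} N. Bansal, D. Dadush, S. Garg, S. Lovett, The Gram--Schmidt walk: a cure for the Banaszczyk blues, Proc. 50th ACM Symposium on Theory of Computing (2018), 587--597.

\bibitem{Barvinok} A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom. 13 (1995), 189--202.

\bibitem{BP} A. Benedek, R. Panzone, The spaces $L^P$, with mixed norm, Duke Math. J. 28 (1961), 301--324.

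\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss, On representer theorems and convex regularization, SIAM J. Optim. 29 (2019), 1260--1281.

\bibitem{CCF} M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, Theoret. Comput. Sci. 312 (2004), 3--15.

\bibitem{Dines} L. L. Dines, On the mapping of quadratic forms, Bull. Amer. Math. Soc. 47 (1941), 494--498.

\bibitem{HV} B. D. Haeffele, R. Vidal, Structured low-rank matrix factorization: global optimality, algorithms, and applications, IEEE Trans. Pattern Anal. Mach. Intell. 42 (2020), 1468--1482.

\bibitem{HLNZ} S. He, Z.-Q. Luo, J. Nie, S. Zhang, Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, SIAM J. Optim. 19 (2008), 503--523.

\bibitem{JvN} P. Jordan, J. von Neumann, On inner products in linear, metric spaces, Ann. of Math. 36 (1935), 719--723.

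\bibitem{LZL} H. Li, Y. Zhao, Y. Li, Matrix amplification profiles and operator models for James and von Neumann--Jordan constants, arXiv:2611.35806 (2026).

\bibitem{LM} S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015), 1573--1582.

\bibitem{MS} S. J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990), 517--522.

\bibitem{Pataki} G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998), 339--358.

\bibitem{Polyak} B. T. Polyak, Convexity of quadratic transformations and its use in control and optimization, J. Optim. Theory Appl. 99 (1998), 553--583.

\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{SYZ} A. M.-C. So, Y. Ye, J. Zhang, A unified theorem on SDP rank reduction, Math. Oper. Res. 33 (2008), 910--920.

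\bibitem{SZ} J. F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, Math. Oper. Res. 28 (2003), 246--267.

\bibitem{TH} H. N. Tuan, N. Q. Huy, Hidden convexity of the joint range of three quadratic forms and applications, arXiv:2610.30706 (2026).

\end{thebibliography}

\end{document}
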